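# A short proof of the convergence rates of the Local Convex Hull density estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Aaron and Garrido [1] showed that the Local Convex Hull (LoCoH) density estimator attains the pointwise minimax rate for Lipschitz densities at every point of an unknown regular support $S\subset\mathbb R^D$. For $\mathcal C^2$ densities they obtained the minimax rate at interior points when $D\le7$. We give a short, self-contained proof of these results and of their almost sure versions over the sample. The only estimate on random polytopes that it needs is a union bound over the $2^D$ orthants around a point. With one further argument, the same estimate removes the restriction $D\le 7$ from the pointwise result.

## 1 Introduction

Kernel density estimators are biased near the boundary of the support. Most corrections assume that the support is known, see for instance [6]. The methods of [5] and [1] do not, and the second one, inspired by [11], is the subject of this note.

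We begin with **the estimator**. Let $\mathbb X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from a law $\mu$ on $\mathbb R^D$ with support $S$ and density $f$, where $f=0$ outside $S$. We write $B(x,r)$ for the closed ball, $|\cdot|$ for volume, $\omega_D$ for the volume of the unit ball and $H$ for the convex hull. Put $C_{x,r}=H(\mathbb X_n\cap B(x,r))$, and let $N^o_{x,r}$ and $N^\partial_{x,r}$ count the observations in its interior and on its boundary. For $A>0$,

$$\hat f_{r,A}(x)=\frac{N^o_{x,r}}{(n-N^\partial_{x,r})\,|C_{x,r}|}\ \mathbb I_{|C_{x,r}|\ge A\omega_Dr^D}\ \mathbb I_{N^\partial_{x,r}\le n/2}.$$

The main results of [1] are its Theorems 1 and 2, completed by the uniform bounds of its Theorem 3. Their proof bounds $|C_{x,r}|$ from below by a covering argument. It bounds the volume missed by the hull with Brunel's inequalities [8], which rest on the metric entropy of the class of convex bodies. These inequalities must then be transferred to a random number of points. Mean square and almost sure bounds are derived separately, with a case distinction for small densities. We know of no other proof.

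Three changes give **the simplification**.

1. We only estimate the probability that one fixed point lies outside the hull (Lemma 1). Integrating over that point replaces both the covering argument and Brunel's inequalities. We never condition on the number of points in the ball.
2. We bound the $L^p$ norm of the error. The choice $p=2$ gives the mean square rates and $p=3\ln n$ gives the almost sure rates. Small densities need no separate treatment.
3. The conditional law of $N^o_{x,r}$, for which [1] appeals to the theory of Poisson hulls in [2], is read off from a product of events (Lemma 3).

Several ideas are borrowed. The error decomposition and the two deterministic bias bounds (Lemma 4 and Proposition 2) follow [1]. Orthants are a classical device for random hulls, see [4]. Bounding the probability of missing a point through a symmetric body centered at it, and then integrating, is the method of Bárány and Larman [3]. The conditioning in Lemma 3 is the fixed sample size version of the spatial Markov property of [2] and [12], and similar reasoning underlies the identities in [9]. For the extension to $D>7$ we use the Efron–Stein inequality, as Reitzner [13] did for random polytopes. We also use Carathéodory's theorem to control the deletion of points, as in [10].

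Section 2 states the models and the results, and Section 3 proves them. Two elementary facts are proved in the appendices. The application to level sets and the extension to manifolds given in [1] are not revisited.

## 2 Models and results

### 2.1 Geometric assumptions and statistical models

**Definition 1** (Ball standardness). A set $E$ is $(r_0,\delta)$-ball standard if $E\cap B(x,r)$ contains a ball of radius $\delta r$ whenever $x\in E$ and $r\le r_0$.

**Definition 2** (Rolling balls). A closed set $S$ satisfies the $r_0$-rolling ball condition if each $y\in\partial S$ belongs to two closed balls of radius $r_0$, one contained in $S$ and the other meeting $S$ only at $y$.

Such a set is $(r_0,1/2)$-ball standard, by Proposition 2. Both properties persist when $r_0$ decreases, so we use one radius $r_0$ throughout.

**Definition 3.** In model $\mathcal M_1$:

1. $S$ is compact and $(r_0,\delta)$-ball standard, and it is convex or satisfies the $r_0$-rolling ball condition;
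2. $f|_S$ is $K$-Lipschitz and $f|_S\ge f_{\min}>0$.

Since $f$ integrates to one, it is then bounded by $M=Kr_0+\omega_D^{-1}(\delta r_0)^{-D}$.

**Definition 4.** In model $\mathcal M_2$:

1. the sets $L_\varepsilon=\{f>\varepsilon\}$, $0<\varepsilon<\varepsilon_0$, are $(r_0,\delta)$-ball standard;
2. $f|_S$ is continuous and bounded by $M$;
3. on $\mathring S$, $f$ is positive and $\mathcal C^2$, with gradient bounded by $K$ and Hessian bounded by $K_2$ in operator norm.

These models contain those of [1]. The conditions imposed there on connectedness, on geodesic distances and on $\nabla\ln f$ are not needed, beyond the gradient bound they imply.

From now on $0<A<\delta^D$ is fixed. Unless otherwise indicated, constants depend only on $D$, $A$ and the parameters of the model. All of them can be computed from the proofs.

### 2.2 Main result for model $\mathcal M_1$

Theorems 1 to 3 are numbered as in [1].

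**Theorem 1.** *In model $\mathcal M_1$ there are constants $a$ and $b$ with the following properties. For all $n\ge1$, $r>0$ and $x\in S$,*

$$\mathbb E\big(\hat f_{r,A}(x)-f(x)\big)^2\le a\Big(\frac1{nr^D}+r^2\Big).\tag{1}$$

*For $r=cn^{-1/(D+2)}$ this bound equals $a(c^2+c^{-D})n^{-2/(D+2)}$. If $r_n\to0$ and $nr_n^D/\ln n\to\infty$, then almost surely, for all large $n$,*

$$\max_i\big|\hat f_{r_n,A}(X_i)-f(X_i)\big|\le b\Big(\sqrt{\frac{\ln n}{nr_n^D}}+r_n\Big).\tag{2}$$

The version of (1) in [1] has two additional exponential terms.

### 2.3 Main results for model $\mathcal M_2$

**Theorem 2.** *In model $\mathcal M_2$, let $r_n\to0$ and $nr_n^D\to\infty$.*

1. *For every $x\in\mathring S$,*
$$\mathbb E\big(\hat f_{r_n,A}(x)-f(x)\big)^2=O_x\Big((nr_n^D)^{-1}+r_n^4+r_n^2(nr_n^D)^{-\frac4{D+1}}\Big).$$
2. *If $S$ is convex or satisfies the rolling ball condition, then (1) holds for every $x\in S$.*

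The first bound in [1] also lists $r_n^3(nr_n^D)^{-2/(D+1)}$, which is the geometric mean of the last two terms above. Corollary 1 of [1] follows by substitution. The interior $L^2$ error is $O_x(n^{-2/(D+4)})$ for $D\le7$ and $r_n=cn^{-1/(D+4)}$. It is $O_x(n^{-4/(3D+1)})$ for $D>7$ and $r_n=cn^{-2/(3D+1)}$.

**Theorem 3.** *In model $\mathcal M_2$, let $D\le7$ and $r_n=cn^{-1/(D+4)}$. Each of the following holds almost surely for all large $n$, with constants that may also depend on $c$.*

1. *Given $t>0$, we have $|\hat f_{r_n,A}(X_i)-f(X_i)|\le b_t\sqrt{\ln n}\;n^{-2/(D+4)}$ for all $i$ with $X_i\in L_t$ and $B(X_i,r_n)\subset S$.*
2. *If $\inf_Sf>0$, the condition $X_i\in L_t$ can be omitted.*
3. *If $S$ is convex or satisfies the rolling ball condition, then $\max_i|\hat f_{r_n,A}(X_i)-f(X_i)|\le b\,n^{-1/(D+4)}$.*

The last result goes beyond [1] and is not used in the proofs of the others.

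**Theorem 4.** *Under the assumptions of Theorem 2, for every $x\in\mathring S$,*
$$\mathbb E\big(\hat f_{r_n,A}(x)-f(x)\big)^2=O_x\big((nr_n^D)^{-1}+r_n^4\big).$$
*Thus $r_n=cn^{-1/(D+4)}$ gives the $L^2$ rate $n^{-2/(D+4)}$ in every dimension.*

## 3 Proofs

### 3.1 Notations

We write $\lesssim$ for an inequality up to a constant, $\gamma$ for a positive constant that may change from line to line, and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$. Both models have the following two properties.

**(H1)** If $f(x)>0$ and $r\le r_0$, then $B(x,r)$ contains a ball of radius $\delta r$ on which $f\ge\kappa f(x)$.

In $\mathcal M_1$ take $\kappa=f_{\min}/M$. In $\mathcal M_2$ take $\kappa=\frac12\min(1,\varepsilon_0/M)$ and use the standardness of $L_{\kappa f(x)}$.

**(H2)** $f$ is $K$-Lipschitz on every closed convex set $U\subset S$ with nonempty interior.

In $\mathcal M_2$ this follows from the mean value theorem on $\mathring U$ and from continuity.

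Fix $x\in S$ and drop the indices $x,r$. Put

$$B=B(x,r),\qquad v=|B|,\qquad\lambda=nr^D,\qquad W=\frac{|B\setminus C|}{v}\le1,\qquad G=\{|C|\ge Av,\ N^\partial\le n/2\}.$$

Unless stated otherwise, we assume

$$r\le r_1:=\min\big(1,r_0,(16M\omega_D)^{-1/D}\big)\qquad\text{and}\qquad2\le p\le\lambda.\tag{3}$$

In particular $\mu(B)\le1/16$ and $n\ge2$.

When the estimator is evaluated at an observation, that observation takes part in the hull. In Section 3.2 we therefore allow $X_1$ to be **either a draw from $\mu$ or the fixed point $x$**. The set $C'=H(\{X_2,\dots,X_n\}\cap B)\subset C$ does not depend on this choice.

The error is

$$\Delta:=\hat f_{r,A}(x)-f(x)=\varepsilon_1+\varepsilon_2-f(x)\mathbb I_{G^c},\tag{4}$$

where

$$\varepsilon_1=\Big(\hat f_{r,A}(x)-\frac{\mu(C)}{|C|}\Big)\mathbb I_G,\qquad\varepsilon_2=\Big(\frac{\mu(C)}{|C|}-f(x)\Big)\mathbb I_G.$$

### 3.2 Bounds on the hull, on $\varepsilon_1$ and on $\varepsilon_2$

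**Lemma 1** (One point). *Suppose that $f\ge\alpha$ on a ball $B(y,\rho)\subset B$. If $0\le s\le1$ and $\|z-y\|\le(1-s)\rho$, then*

$$\mathbb P(z\notin C)\le\mathbb P(z\notin C')\le2^D\exp\Big(-\tfrac12\,\alpha n\rho^D\big(\tfrac{s}{2D}\big)^{\frac{D+1}2}\Big).$$

*Proof.* Take orthonormal coordinates with origin $y$ and with $z$ on the first axis. Consider the box centered at $z$ with half-side $\rho s/2$ in the first direction and $\rho\sqrt{s/(2D)}$ in the others. It lies in $B(y,\rho)$, because $(1-s/2)^2+s/2\le1$. The orthants at $z$ cut it into $2^D$ boxes, each of $\mu$-measure at least $\alpha\rho^D(s/(2D))^{(D+1)/2}$.

Every closed half-space containing $z$ contains one of these boxes. Hence, if each box contains one of $X_2,\dots,X_n$, no hyperplane strictly separates $z$ from $C'$, and so $z\in C'$. A union bound over the boxes and $n-1\ge n/2$ give the result. $\square$

**Lemma 2** (Volume of the hull). *We have $f(x)\,\mathbb P(G^c)^{1/p}\lesssim p/\lambda$. If $f\ge\alpha>0$ on $B$, then also $\|W\|_p\lesssim\big(p/(\alpha\lambda)\big)^{2/(D+1)}$.*

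*Proof.* We may assume $f(x)>0$. Take the ball given by (H1), and let $B'$ be the concentric ball of volume $(A+\delta^D)v/2$. Its radius is $(1-s)\delta r$ for a constant $s\in(0,1)$. If $|C|<Av$, then $|B'\setminus C|>(\delta^D-A)v/2$. Markov's inequality and Lemma 1 give

$$\mathbb P(|C|<Av)\le\frac2{(\delta^D-A)v}\int_{B'}\mathbb P(z\notin C)\,dz\lesssim e^{-\gamma f(x)\lambda}.$$

If $N^\partial>n/2$, at least $(n-1)/2$ of $X_2,\dots,X_n$ fall in $B$. By a union bound over subsets, this has probability at most $2^{n-1}16^{-(n-1)/2}=2^{1-n}$. Since $f(x)\lambda\le Mn$, we obtain $\mathbb P(G^c)\lesssim e^{-\gamma f(x)\lambda}$. The first claim follows from $ue^{-\gamma u\lambda/p}\le p/(\gamma\lambda)$, applied to $u=f(x)$.

For the second claim, use Minkowski's integral inequality, then Lemma 1 on $B$ itself and polar coordinates:

$$\|W\|_p\le\frac1v\int_B\mathbb P(z\notin C)^{1/p}dz\le2^DD\int_0^1e^{-\gamma\alpha\lambda s^{(D+1)/2}/p}\,ds\lesssim\Big(\frac p{\alpha\lambda}\Big)^{\frac2{D+1}}.\qquad\square$$

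**Lemma 3** (Bound on $\varepsilon_1$). $\ \|\varepsilon_1\|_p\lesssim\sqrt{p/\lambda}+r^D\|W\|_p$.

*Proof.* Let $I=\{i:X_i\in\partial C\}$, and let $\mathcal F$ be the $\sigma$-field generated by $I$ and $(X_i)_{i\in I}$. A polytope is the hull of its vertices, so $C$, $G$ and $m=n-N^\partial$ are $\mathcal F$-measurable. For a fixed set of indices $J$, put $C_J=H(\{X_i:i\in J\})$. Then $I=J$ if and only if

$$X_i\in B\cap\partial C_J\ \text{ for all }i\in J\qquad\text{and}\qquad X_i\in\mathring C_J\cup B^c\ \text{ for all }i\notin J.$$

Once $(X_i)_{i\in J}$ is fixed, this constrains each remaining observation separately. Given $\mathcal F$, the $m$ observations off $\partial C$ are therefore independent, each with its own law conditioned on $\mathring C\cup B^c$. So $N^o$ is conditionally a sum of $m$ independent Bernoulli variables. All of them, except possibly that of $X_1$, have parameter

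$$q=\frac{\mu(C)}{1-\mu(B\setminus C)}\le2M|C|.$$

Put $\nu=\mathbb E(N^o\mid\mathcal F)$. Then

$$|\nu-mq|\le1,\qquad\nu\lesssim\lambda,\qquad0\le q-\mu(C)=q\,\mu(B\setminus C)\le2M^2|C|\,vW.$$

On $G$ we have $m|C|\ge Anv/2$, whence

$$|\varepsilon_1|\le\frac{|N^o-\nu|+1}{Anv/2}+2M^2vW.$$

Finally, Proposition 1, applied given $\mathcal F$ with $\sigma=\nu+\lambda$, yields $\|N^o-\nu\|_p\lesssim\sqrt{p\lambda}$. $\square$

**Remark.** In [1] the binomial parameter is taken to be $\mu(C)$. The denominator of $q$ is needed because the observations are known to avoid $B\setminus C$. It produces the term $r^D\|W\|_p$, which does not affect the rates.

**Lemma 4** (Bounds on $\varepsilon_2$). *The following hold almost surely.*

1. *If $S$ is convex or satisfies the rolling ball condition, then $|\varepsilon_2|\lesssim r$.*
2. *In model $\mathcal M_2$, if $B\subset S$, then $|\varepsilon_2|\lesssim r^2+r\|T\|\le r^2+rW$, where $T=\frac1{rv}\int_C(z-x)\,dz$.*

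*Proof.* On $G$ we have $\varepsilon_2=|C|^{-1}\int_C(f(z)-f(x))\,dz$ and $|C|\ge Av$.

In the first case, let $U=S$ if $S$ is convex, and let $U$ be the ball of Proposition 2 otherwise. Then $x\in U\subset S$ and $|C\setminus U|\lesssim rv$. By (H2), $|\varepsilon_2|\le Kr+M|C\setminus U|/(Av)\lesssim r$.

In the second case, Taylor's formula gives $|\varepsilon_2|\le K_2r^2/2+Kr\|T\|/A$. Since $\int_B(z-x)\,dz=0$, we have $T=-\frac1{rv}\int_{B\setminus C}(z-x)\,dz$, and so $\|T\|\le W$. $\square$

Insert Lemmas 2 to 4 into (4), and use $p/\lambda\le\sqrt{p/\lambda}$ and $r^D\le r$. In either model, if $S$ is convex or satisfies the rolling ball condition, we get

$$\|\Delta\|_p\lesssim\sqrt{p/\lambda}+r.\tag{5}$$

In model $\mathcal M_2$, suppose that $B\subset S$, $f(x)\ge t>0$ and $Kr\le t/2$. Then $f\ge t/2$ on $B$ by (H2), and with a constant that also depends on $t$,

$$\|\Delta\|_p\lesssim\sqrt{p/\lambda}+r^2+r\,(p/\lambda)^{\frac2{D+1}}.\tag{6}$$

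### 3.3 Proof for model $\mathcal M_1$

*Proof of Theorem 1.* If $r\le r_1$ and $\lambda\ge2$, then (1) is (5) with $p=2$. Otherwise $1\lesssim\lambda^{-1}+r^2$, and a crude bound suffices. The number $N$ of observations in $B$ satisfies $\hat f_{r,A}(x)\le2N/(Anv)$ and $\mathbb EN^2\le Mnv+(Mnv)^2$. Hence $\mathbb E\Delta^2\lesssim\lambda^{-1}+1$, which gives (1).

For (2), take $p=3\ln n$, so that (3) holds for large $n$. Conditionally on $X_i=x$, the sample is, up to relabelling, that of Section 3.2 with $X_1=x$. By Markov's inequality, $|\Delta|$ exceeds $e$ times the bound in (5) with probability at most $e^{-p}=n^{-3}$, uniformly in $x\in S$. Integrating over $x$ and summing over $i$ shows that (2) fails with probability at most $n^{-2}$. The Borel–Cantelli lemma concludes. $\square$

### 3.4 Proofs for model $\mathcal M_2$

*Proof of Theorem 2.* The first point is (6) with $p=2$ and $t=f(x)$. The second follows from (5) exactly as (1) did. $\square$

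*Proof of Theorem 3.* For $D\le7$,

$$r(p/\lambda)^{2/(D+1)}\le r(p/\lambda)^{1/4}\le r^2+\sqrt{p/\lambda}.$$

With $p=3\ln n$ and $n$ large, (6) thus gives $\|\Delta\|_p\lesssim\sqrt{\ln n}\;n^{-2/(D+4)}$, uniformly over the points $x\in L_t$ with $B(x,r_n)\subset S$. The argument used for (2), with the integration restricted to those $x$, proves the first point. The second point is the case $t=\frac12\inf_Sf$. For the third, (2) follows from (5) as before, and $\sqrt{\ln n/\lambda}=o(r_n)$. $\square$

This completes the proof of Theorems 1 to 3 of [1].

### 3.5 Removing the restriction on the dimension

The restriction $D\le7$ comes from the bound $\|T\|\le W$, which ignores cancellation between opposite sides of the ball.

*Proof of Theorem 4.* Here the whole sample is i.i.d., $p=2$, and constants may depend on $t=f(x)$. For large $n$ we have $B\subset S$ and $f\ge t/2$ on $B$. Lemmas 2 to 4 give

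$$\mathbb E\Delta^2\lesssim\lambda^{-1}+r^4+r^{2D}\,\mathbb EW^2+r^2\,\mathbb E\|T\|^2.$$

The third term is at most $r^4$ if $D\ge2$, and is $\lesssim\lambda^{-2}$ if $D=1$ by Lemma 2. It remains to show that $\|\mathbb ET\|\lesssim r$ and $\mathbb E\|T-\mathbb ET\|^2\lesssim\lambda^{-1}$. Translate and rescale so that $B$ is the unit ball, and let $g$ be the density of the rescaled observations. Then $T=\omega_D^{-1}\int_Cz\,dz$.

*The mean.* Retain each $X_i\in B$ independently with probability $\min(1,g(-X_i)/g(X_i))$, which is at least $1-4Kr/t$ by (H2). Let $C_0\subset C$ be the hull of the retained points. These points have the even sub-density $\min(g(y),g(-y))$ on $B$. So $C_0$ and $-C_0$ have the same law, and $\mathbb E\int_{C_0}z\,dz=0$.

By Carathéodory's theorem, a point of $C$ lies in the hull of at most $D+1$ observations in $B$. It belongs to $C_0$ if they are all retained. Hence $\mathbb P(z\in C\setminus C_0)\le4(D+1)Kr/t$ for each $z$, and

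$$\|\mathbb ET\|\le\omega_D^{-1}\,\mathbb E|C\setminus C_0|\lesssim r.$$

*The variance.* We use the Efron–Stein inequality [7, Theorem 3.1]. If $Z$ and $Z_1,\dots,Z_n$ are square integrable functions of independent variables $X_1,\dots,X_n$, and $Z_i$ does not depend on $X_i$, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$. Apply it to each coordinate of $T$, with $Z_i$ computed from the sample without $X_i$. This gives

$$\mathbb E\|T-\mathbb ET\|^2\lesssim n\,\mathbb E|C\setminus C'|^2.$$

We have $C=C'$ unless $X_1\in B$, so condition on $X_1=y\in B$. If $z\in C\setminus C'$, then the midpoint $w=(y+z)/2$ is not in $C'$. This is clear if $C'$ is empty. Otherwise $z\in[y,y']$ for some $y'\in C'$, hence $z\in[w,y']$, and $w\in C'$ would force $z\in C'$. Moreover, for all $z\in B$,

$$1-\|w\|\ge\tfrac12(1-\|w\|^2)\ge\tfrac14(1-\langle y,z\rangle).$$

Put $\varphi(z)=(1-\langle y,z\rangle)^{(D+1)/2}$. Since $C'$ is independent of $X_1$, Minkowski's inequality and Lemma 1 give

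$$\mathbb E\big(|C\setminus C'|^2\mid X_1=y\big)^{1/2}\lesssim\int_Be^{-\gamma\lambda\varphi(z)}dz=\int_0^\infty\gamma\lambda e^{-\gamma\lambda u}\,\big|\{z\in B:\varphi(z)\le u\}\big|\,du.$$

For $s<1$, the set $\{z\in B:1-\langle y,z\rangle\le s\}$ lies in a cap of height $s$ and base radius at most $\sqrt{2s}$. Thus $|\{z\in B:\varphi(z)\le u\}|\lesssim u$ for all $u>0$, and the last integral is $\lesssim\lambda^{-1}$. Therefore

$$\mathbb E\|T-\mathbb ET\|^2\lesssim n\,\mu(B)\,\lambda^{-2}\lesssim\lambda^{-1}.\qquad\square$$

## A A standard moment bound

**Proposition 1.** *Let $Z$ be a sum of independent Bernoulli variables with $\mathbb EZ\le\sigma$, and let $1\le p\le\sigma$. Then $\|Z-\mathbb EZ\|_p\le2\sqrt{p\sigma}$.*

*Proof.* For $|\theta|\le1$,

$$\mathbb Ee^{\theta(Z-\mathbb EZ)}\le\exp\big((e^\theta-1-\theta)\,\mathbb EZ\big)\le e^{\sigma\theta^2}.$$

Take $\theta=\sqrt{p/\sigma}$ and use $|u|^p\le(p/(e\theta))^p(e^{\theta u}+e^{-\theta u})$. This gives $\mathbb E|Z-\mathbb EZ|^p\le2(p\sigma)^{p/2}$. $\square$

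## B Sets with the rolling ball property

**Proposition 2.** *Let $S$ satisfy the $r_0$-rolling ball condition and let $x\in S$. There is a closed ball $U$ of radius $r_0$ with $x\in U\subset S$ such that, for all $r\le r_0$,*

$$|H(B(x,r)\cap S)\setminus U|\le4\omega_{D-1}r^{D+1}/r_0.$$

*Moreover, $S$ is $(r_0,1/2)$-ball standard.*

*Proof.* Let $h=d(x,\partial S)$. If $h\ge r_0$, take $U=B(x,r_0)$. Otherwise let $y$ be a point of $\partial S$ nearest to $x$. The two rolling balls at $y$ meet only at $y$. They are therefore $U=B(y-r_0u,r_0)\subset S$ and $U'=B(y+r_0u,r_0)$, for some unit vector $u$. The ball $B(x,h)\subset S$ also meets $U'$ only at $y$. Hence $x=y-hu$ and $B(x,h)\subset U$, which settles the case $r\le h$.

If $r>h$, every $z\in B(x,r)$ satisfies $\|z-y\|\le2r$. Expanding $\|z-y\mp r_0u\|^2$ gives, for such $z$,

$$z\in S\ \Rightarrow\ \langle z-y,u\rangle\le2r^2/r_0,\qquad z\notin U\ \Rightarrow\ \langle z-y,u\rangle\ge-2r^2/r_0.$$

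The first inequality passes to the convex hull. So $H(B(x,r)\cap S)\setminus U$ lies in the intersection of $B(x,r)$ with a slab of width $4r^2/r_0$, which gives the volume bound.

Finally, the homothety with center $x$ and ratio $r/(2r_0)$ maps $U$ to a ball of radius $r/2$ contained in $U\cap B(x,r)$. $\square$
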